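# The Minimax Regret of Learning to Activate and Scale: From Scarce to Abundant Budgets

Claude

*Autonomous unpublished manuscript*

A platform divides a recurring budget $B$ among $K$ activities with unit minimum commitments, square-root rewards, and semi-bandit feedback. Yang et al. determined its minimax regret over $T$ periods up to a logarithmic factor for integer $B\le K/2$. We determine it up to universal constants for every real budget and every horizon, provided $K\ge4$ and all capacities are at least $2B/K$. The rate is $\min\{BT,\sqrt{KBT}\}$ for $B\le K$ and $K^{5/4}B^{-1/4}\sqrt T+\sqrt{KB}\log(eT)$ for $B>K$. Thus the coefficient of $\sqrt T$ eventually decreases with the budget, and the earlier guarantees are loose by a polynomial factor. A horizon-free policy attains the rate by using optimism for activation and empirical means for scaling. We also find the sharp rate near a common capacity limit. For arbitrary budgets and capacities, we give an explicit test that decides whether minimax regret grows as $\log T$, $T^{1/3}$, or $\sqrt T$.

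*Key words:* resource allocation; semi-bandit learning; minimum commitments; minimax regret

## 1. Introduction

A platform that pays users to complete tasks must decide which tasks to offer and how much to pay for each. An offer has a minimum size, larger offers have diminishing returns, and only offered tasks produce data. Yang et al. model these decisions in *Learning to Activate and Scale*. Their policies VA-UCB and NCMD have expected regret of order $\sqrt{KBT}\log(KT)$ and, for $B\le K$, $\sqrt{KBT\log(eK)}$. They prove a lower bound of order $\sqrt{KBT}$ for integer $B\le K/2$ and $T\ge K/B$.

That lower bound concerns activation alone. It leaves open the cost of learning when the budget can fund every minimum, which is when scaling matters most. We show that $\sqrt{KBT}$ is the wrong order there. A large budget lowers the resource price, so activities near the activation threshold have small means and small variances. Meanwhile, more resources are exposed to scaling errors. These effects produce two separate terms in the minimax regret.

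### 1.1. Main Contributions

1. **The minimax rate across budgets.** For $K\ge4$ and capacities at least $2B/K$, minimax regret is within universal constants of
$$
\rho(K,B,T)=\begin{cases}\min\{BT,\sqrt{KBT}\},&B\le K,\\ K^{5/4}B^{-1/4}\sqrt T+\sqrt{KB}\log(eT),&B>K.\end{cases}\tag{1}
$$
The upper bound holds for all capacities. It closes the logarithmic gap of Yang et al. For $B>K$ and long horizons, it improves their guarantees by a further factor $(B/K)^{3/4}$.

2. **A policy that confines optimism to activation.** Activation-Optimistic UCB (AO-UCB) attains (1) without knowing $T$. On a fixed positive-price instance, its expected regret is $O(\log T)$ without activation ties and $O(T^{1/3}\log^{2/3}T)$ with them. The earlier orders were $\log^2T$ and $T^{1/3}\log^{4/3}T$.

3. **The effect of binding capacities.** For a common capacity $n$, we obtain the rate up to universal constants for every $B\le(K-2)n$ and every horizon. For arbitrary budgets and capacities, we determine the exact order in $T$. This also removes the logarithmic gap in the cube-root example of Yang et al.

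### 1.2. Literature Review

**1.2.1. Resource allocation and semi-bandit learning.** We take the model, its concave reformulation, the price thresholds, and the breakpoint oracle from Yang et al. The division of regret into activation, scaling, and tie terms is also theirs, and our cube-root lower bound generalizes their two-arm construction. Lattimore et al. (2014), Dagan and Crammer (2018), and Fontaine et al. (2020) study allocation without minimum commitments.

With unit capacities and an integer budget, the problem resembles choosing $B$ of $K$ arms. For that problem, the rate $\sqrt{KBT}$ is known when $B\le K/2$ (Audibert et al. 2014, Lattimore et al. 2018). The adversarial rate for $B>K/2$ is $(K-B)\sqrt{T\log(K/(K-B))}$ (Koolen et al. 2010, Zimmert et al. 2019). Our formulas recover these orders at unit capacity, and we do not claim that special case as new. Those models have no scaling decision.

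**1.2.2. Minimax index policies.** Our exploration term follows MOSS (Audibert and Bubeck 2009), its anytime version (Degenne and Perchet 2016), and kl-UCB$^{++}$ (Ménard and Garivier 2017). The peeling argument and the separate treatment of overestimates and underestimates come from this literature; see also Garivier et al. (2022). We apply them to square roots of means.

**1.2.3. Curvature and fast rates.** Under full information, following the empirical leader has logarithmic regret on curved sets when the average reward vector stays away from zero (Huang et al. 2017). Our scaling rule uses this principle, but our problem has flat directions, missing observations, and arbitrarily small means. Absorbing estimation error into the loss itself is the self-bounding technique used, for example, by Zimmert et al. (2019). The scaling term near capacity parallels estimation over an $\ell_1$ ball (Donoho and Johnstone 1994). Our lower bounds use standard testing methods (Lattimore and Szepesvári 2020).

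### 1.3. Organization

Section 2 sets up the model, and Section 3 defines the policy. Section 4 states the main regret results. Section 5 treats binding capacities, and Section 6 concludes. All proofs are in the appendices.

## 2. Model and Optimal Allocation

### 2.1. Model and Performance Measure

There are $K\ge2$ activities, or arms, with known finite capacities $n_a\ge1$ and unknown means $\mu_a\in[0,1]$. The budget satisfies $0<B<\sum_an_a$. In period $t$, a policy uses its history $\mathscr H_{t-1}$ and fresh randomization to choose $Y_{t,a}\in\{0\}\cup[1,n_a]$, subject to
$$\mathbb E\Big[\sum_aY_{t,a}\,\Big|\,\mathscr H_{t-1}\Big]\le B.$$
Let $A_{t,a}=\mathbf 1\{Y_{t,a}>0\}$. Each active arm reveals $X_{t,a}\in[0,1]$, whose mean is $\mu_a$ given the history, the randomization, and the allocation. No independence is assumed. The reward is $R_t=\sum_aA_{t,a}X_{t,a}\sqrt{Y_{t,a}}$.

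Put $h(x)=\min\{x,\sqrt x\}$ and $\mathcal X=\{x:0\le x_a\le n_a,\ \sum_ax_a\le B\}$. Let $\mathcal X_B$ be the subset on which $\sum_ax_a=B$. Define
$$J^*=\max_{x\in\mathcal X}\sum_a\mu_ah(x_a),\qquad r(x)=J^*-\sum_a\mu_ah(x_a),\qquad \mathcal R(T)=\sum_{t=1}^T\big(J^*-\mathbb E[R_t\mid\mathscr H_{t-1}]\big).$$
The minimax regret $\mathfrak R_T^*(K,B,\boldsymbol n)$ is the infimum over policies of the supremum over instances of $\mathbb E\mathcal R(T)$.

For any policy, $x_t=\mathbb E[Y_t\mid\mathscr H_{t-1}]$ lies in $\mathcal X$. Jensen's inequality and the unit minimum give
$$\mathcal R(T)\ge\sum_tr(x_t),\qquad \mathbb P(A_{t,a}=1\mid\mathscr H_{t-1})\le x_{t,a}\wedge1.\tag{2}$$
The *canonical implementation* draws $Y_{t,a}\sim\mathrm{Bernoulli}(x_{t,a})$ when $x_{t,a}<1$ and otherwise sets $Y_{t,a}=x_{t,a}$. It makes both relations equalities.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $y_+=\max\{y,0\}$ and $\log_+y=(\log y)_+$.

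### 2.2. Optimal Allocation Structure

Split an allocation into an activation probability and a depth:
$$p_a=x_a\wedge1,\qquad z_a=\sqrt{x_a\vee1}.$$
Then $h(x_a)=p_a+z_a-1$ and $x_a=p_a+z_a^2-1$. For coefficients $0\le V_a\le U_a\le1$, consider
$$\max_{x\in\mathcal X_B}\ \sum_a\big[U_ap_a+V_a(z_a-1)\big].\tag{3}$$
The choice $U=V=\mu$ has value $J^*$.

**Proposition 1 (Layer conditions).** *An allocation $x\in\mathcal X_B$ solves (3) if and only if some price $\lambda\ge0$ satisfies, for every $a$,*
$$p_a\in\arg\max_{0\le p\le1}(U_a-\lambda)p,\qquad z_a\in\arg\max_{1\le z\le\sqrt{n_a}}(V_az-\lambda z^2).$$
*Every such price is at most $\bar\lambda:=\min\{1,\sqrt{K/B}\}$.*

Let $x^*\in\mathcal X_B$ be optimal for the true means, with layers $p^*,z^*$ and supporting price $\lambda^*$. Set $\Delta_a=|\mu_a-\lambda^*|$. The loss of arm $a$, net of resource cost, is
$$\ell_a(x_a)=\mu_a[h(x_a^*)-h(x_a)]-\lambda^*(x_a^*-x_a).$$

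**Proposition 2 (Loss decomposition).** *For every $x\in\mathcal X$, we have $r(x)\ge\sum_a\ell_a(x_a)$ and*
$$\ell_a(x_a)\ge\Delta_a|p_a-p_a^*|+\max\Big\{\lambda^*,\frac{\mu_a}{2z_a^*}\Big\}(z_a-z_a^*)^2.\tag{4}$$

The curvature $\mu_a/(2z_a^*)$ is proportional to $\mu_a$, which also bounds the feedback variance. These factors cancel in the scaling loss, so the analysis needs no lower bound on the price.

## 3. A Learning Policy for Activation and Scaling

Let $N_{t,a}$ and $\hat\mu_{t,a}$ be the number and the average of arm $a$'s observations before period $t$. Fix a positive nondecreasing schedule $(\tau_t)$ and define
$$U_{t,a}=1\wedge\Big(\sqrt{\hat\mu_{t,a}}+b(N_{t,a},\tau_t)\Big)^2,\qquad b(N,\tau)=2\sqrt{\frac{\log_+(\tau/N)}{N}}.\tag{5}$$
For an unobserved arm, set $U_{t,a}=1$ and $\hat\mu_{t,a}=0$. The *default schedule* is $\tau_t=t\min\{1,B/K\}$.

**Algorithm 1 (AO-UCB).** In each period $t$:

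1. Compute the indices (5).
2. Let $x_t$ solve (3) with $U_a=U_{t,a}$ and $V_a=\hat\mu_{t,a}$, breaking ties by a fixed rule.
3. Implement $x_t$ canonically and update the active arms' counts and averages.

Arm $a$'s demand changes form only at the prices $U_a$, $V_a/2$, and $V_a/(2\sqrt{n_a})$. Between breakpoints, total demand has the form $c_1+c_2\lambda^{-2}$. The sorted sweep of Yang et al. therefore performs step 2 in $O(K\log K)$ arithmetic operations.

To describe one period's loss, suppress $t$ and write
$$\delta_a=p_a-p_a^*,\qquad d_a=z_a-z_a^*,\qquad O_a=(\sqrt{U_a}-\sqrt{\mu_a})_+,\qquad W_a=(\sqrt{\mu_a}-\sqrt{U_a})_+.$$
Define the activation errors and the scaling error by
$$F_a=\big((U_a\wedge\bar\lambda)-\mu_a\big)_+(\delta_a)_++(\mu_a-U_a)_+(-\delta_a)_+,$$
$$D_t=\sum_{a:\,p_a=1}\Big(3|\hat\mu_a-\mu_a||d_a|-\frac{\mu_a}{2z_a^*}d_a^2\Big)_+.$$

**Proposition 3 (Loss control for AO-UCB).** *In every period and for every optimizer $x^*\in\mathcal X_B$,*
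$$2r(x_t)\le\sum_a(3F_a-\Delta_a|\delta_a|)+18\sum_ah(x_a^*)W_a^2+D_t,\tag{6}$$
$$F_a\le2\sqrt{\bar\lambda}\,O_a(\delta_a)_++2\sqrt{\mu_a}\,W_a(-\delta_a)_+.\tag{7}$$

The exploration bonus is absent from the estimation error in $D_t$. This is why scaling costs only one logarithm.

## 4. Regret Guarantees and Minimax Comparison

### 4.1. Regret of AO-UCB

Suppose $\lambda^*>0$. Let $\mathcal I=\{a:\mu_a<\lambda^*\}$, $\mathcal G=\{a:\mu_a=\lambda^*\}$, and $G=|\mathcal G|$. Let $\alpha$ be the largest constant such that
$$r(x)\ge\alpha\Big(\sum_{a\in\mathcal G}(p_a-p_a^*)\Big)^2\qquad\text{for all }x\in\mathcal X_B.$$
Appendix C.1 shows that $\alpha>0$. If the sum vanishes identically, the tie term below is zero.

**Theorem 1 (Instance-dependent regret bound).** *Let $\lambda^*>0$ and $L=\log(eT)$. With $\tau_t=t^2$, AO-UCB satisfies*
$$\mathbb E\mathcal R(T)\lesssim L\sum_{a\in\mathcal I}\frac1{\Delta_a}+L\sum_az_a^*+\alpha^{-1/3}G^{2/3}T^{1/3}L^{2/3}.$$
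*With the default schedule, the same bound holds after adding an instance-dependent multiple of $L$.*

Since $z_a^*\le1/\lambda^*$, the scaling term is at most $KL/\lambda^*$. Theorem 1 of Yang et al. has logarithmic powers $2$ and $4/3$ in the last two terms. Their bound also holds with high probability, whereas ours is in expectation.

**Theorem 2 (Uniform regret bound).** *For all $K$, $B$, $\boldsymbol n$, and $T\ge1$, AO-UCB with the default schedule satisfies $\mathbb E\mathcal R(T)\lesssim\rho(K,B,T)$ on every instance.*

### 4.2. Global Lower Bound and Minimax Rate

**Theorem 3 (Lower bound at every budget).** *Suppose $K\ge4$ and $\min_an_a\ge2B/K$. For every $T\ge1$ and every policy, some independent Bernoulli instance has $\mathbb E\mathcal R(T)\gtrsim\rho(K,B,T)$.*

**Corollary 1 (Minimax rate).** *Under the conditions of Theorem 3,*
$$\mathfrak R_T^*(K,B,\boldsymbol n)\asymp\rho(K,B,T).$$

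The capacity condition is automatic for $B\le K/2$. For $B>K$, the first term of (1) equals $K\sqrt{\bar\lambda T}$. It comes from order $K$ activation decisions, each with variance of order $\bar\lambda$. The second term comes from order $K$ scaling decisions, each costing order $\sqrt{B/K}/t$ in period $t$.

## 5. Binding Capacities and Operating Implications

### 5.1. Budgets Near a Common Capacity

Suppose $n_a=n$ for all $a$. Corollary 1 covers $B\le Kn/2$. For larger budgets, measure unfunded capacity in whole activities by $s=K-B/n$, and define
$$\kappa=\frac Ks,\qquad \nu=\min\Big\{\kappa,\frac n{n-1}\Big\},\qquad \psi(y)=\begin{cases}\sqrt{y\log(e/y)},&0<y\le1,\\ \log(ey),&y>1.\end{cases}$$
When $n=1$, take $\nu=\kappa$.

**Theorem 4 (Minimax rate near capacity).** *For $2\le s\le K/2$ and $T\ge1$,*
$$\mathfrak R_T^*\asymp\min\Big\{s\sqrt n\,T,\ \ sn^{-1/4}\sqrt{T\log(e\nu)}+K\sqrt n\,\psi(T/\kappa^2)\Big\}.$$
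*AO-UCB attains this rate with $\tau_t=\nu^2t+\kappa\sqrt t$.*

At $n=1$, the activation term contains the factor $\sqrt{\log(eK/s)}$ familiar from subset selection. Once $n\ge2$, this factor disappears from that term, because at most $2s$ activities can remain at or below their minimum.

### 5.2. Arbitrary Capacities and Activation-Boundary Difficulty

Order the capacities as $n_1\le n_2\le\dots\le n_K$, and let $S=\sum_an_a-B$.

**Theorem 5 (Three horizon orders).** *Fix any $K\ge2$, $\boldsymbol n$, and $B$. As $T\to\infty$, with constants depending on these parameters,*
$$\mathfrak R_T^*=\begin{cases}\Theta(\sqrt T),&S>n_1+n_2-2,\\ \Theta(T^{1/3}),&n_1\le S\le n_1+n_2-2,\\ \Theta(\log T),&S<n_1\text{ and }S\le n_1+n_2-2.\end{cases}$$
*AO-UCB attains these orders with the default schedule, $\tau_t=t^{2/3}$, and $\tau_t=1$, respectively.*

In the first case, a full-budget allocation can put two activities below their minima. In the second, only one can fall below, but it can be shut down and so go unobserved. In the third, spending the budget guarantees feedback from every activity at a positive rate.

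The example $B=4$ with capacities $4$ and $1$ in Yang et al. belongs to the second case. Their cube-root lower bound is therefore the exact minimax order over all instances with that budget and those capacities.

## 6. Conclusions and Future Work

Activation and scaling respond to the budget in opposite ways. With ample capacity, the coefficient of $\sqrt T$ is largest when $B$ is of order $K$ and then falls as $B^{-1/4}$. The coefficient of $\log T$ keeps growing as $\sqrt B$. Using separate estimates for the two decisions attains both terms.

Our results concern expected regret with unit minima and square-root rewards. Outside the ranges of Corollary 1 and Theorem 4, we determine the order in $T$ but not its sharp dependence on the capacities. That dependence, and the corresponding rates for heterogeneous minima, remain open.

## References

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

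Audibert JY, Bubeck S, Lugosi G (2014) Regret in online combinatorial optimization. *Mathematics of Operations Research* 39(1):31–45.

Dagan Y, Crammer K (2018) A better resource allocation algorithm with semi-bandit feedback. *ALT*, 268–320.

Degenne R, Perchet V (2016) Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*.

Donoho DL, Johnstone IM (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99:277–303.

Fontaine X, Mannor S, Perchet V (2020) An adaptive stochastic optimization algorithm for resource allocation. *ALT*, 319–363.

Garivier A, Hadiji H, Ménard P, Stoltz G (2022) KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research* 23.

Huang R, Lattimore T, György A, Szepesvári C (2017) Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040.

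Koolen WM, Warmuth MK, Kivinen J (2010) Hedging structured concepts. *COLT*.

Lattimore T, Crammer K, Szepesvári C (2014) Optimal resource allocation with semi-bandit feedback. *UAI*, 477–486.

Lattimore T, Kveton B, Li S, Szepesvári C (2018) TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Ménard P, Garivier A (2017) A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.

Yang J, Lu X, Wen Y, Chen C, Lu W, Zhou Z, Zhou J. Learning to activate and scale: Resource allocation with semi-bandit feedback. Manuscript.

Zimmert J, Luo H, Wei CY (2019) Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.

## Appendix A. Allocation Structure

**Proof of Proposition 1.** Since $V_a\le U_a$, each summand $f_a$ of (3) is concave and nondecreasing in $x_a$. A solution therefore also maximizes over $\mathcal X$. By Lagrange duality, there is $\lambda\ge0$ such that each $x_a$ maximizes $f_a(x)-\lambda x$ on $[0,n_a]$. By concavity, the projections of $x_a$ onto $[0,1]$ and $[1,n_a]$ maximize this function on those intervals. These are the layer conditions. Summing the conditions proves the converse.

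Some arm has $x_a\ge B/K$. The price is at most the left derivative of $f_a$ there, which is at most $\min\{1,x_a^{-1/2}\}\le\bar\lambda$. ∎

**Proof of Proposition 2.** We have $r(x)=\sum_a\ell_a(x_a)+\lambda^*(B-\sum_ax_a)$. With $d=z_a-z_a^*$, the layer conditions give
$$\ell_a(x_a)=\Delta_a|p_a-p_a^*|+(2\lambda^*z_a^*-\mu_a)d+\lambda^*d^2,$$
and they make the middle term nonnegative. This proves (4) when $\mu_a\le2\lambda^*z_a^*$. Otherwise $-z_a^*\le d\le0$, so the middle term is at least $(\mu_a/(2z_a^*)-\lambda^*)d^2$. ∎

**Proof of Proposition 3.** Let $\lambda$ support $x_t$ in (3). Both $x_t$ and $x^*$ spend $B$, so
$$r(x_t)=\sum_a(\lambda-\mu_a)\delta_a+\sum_a\big[\lambda(z_a^2-z_a^{*2})-\mu_ad_a\big].$$
If $\delta_a>0$, then $p_a>0$ and $\lambda\le U_a\wedge\bar\lambda$. If $\delta_a<0$, then $p_a<1$ and $\lambda\ge U_a$. Hence the first sum is at most $\sum_aF_a$.

The depth condition bounds the bracket by $(\hat\mu_a-\mu_a)d_a$. When $p_a<1$, we use instead that $d_a\le0$ and $\lambda\ge U_a$. The bracket is then at most $(\mu_a-U_a)_+|d_a|\le2\sqrt{\mu_a}W_a|d_a|$. Thus
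$$r(x_t)\le\sum_aF_a+\sum_{p_a=1}|\hat\mu_a-\mu_a||d_a|+\sum_{p_a<1}2\sqrt{\mu_a}W_a|d_a|.$$
Multiply by three and subtract the lower bound on $r(x_t)$ from Proposition 2. An arm with $p_a<1$ has depth contribution
$$6\sqrt{\mu_a}W_a|d_a|-\frac{\mu_a}{2z_a^*}d_a^2\le18z_a^*W_a^2.$$
The left side vanishes unless $z_a^*>1$, in which case $z_a^*=h(x_a^*)$. This proves (6). Factoring differences of squares gives (7). ∎

## Appendix B. Concentration

Fix an arm with mean $\mu$. List its observations in order, continuing the list after period $T$ with the constant $\mu$. Activation is decided before feedback, so each listed value lies in $[0,1]$ and has conditional mean $\mu$ given its predecessors. Let $\bar X_N$ average the first $N$ values. If $\mu=0$, all values vanish almost surely, and we use $0/0=0$.

We use two counting facts repeatedly. Against an $\mathscr H_{t-1}$-measurable factor, $p_{t,a}$ can be replaced by $A_{t,a}$ in expectation. Also, each value of $N_{t,a}$ occurs in at most one period with $A_{t,a}=1$.

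**Lemma 1.** *Let $\Lambda(u)=u^{-1}\log(e+\tau_Tu^2)$. For $u>0$, $\theta\ge0$, and $N\ge1$:*

*(i)* $\mathbb EW_{t,a}^2\le\min\{1,5/\tau_t\}$;

*(ii)* $\mathbb E\sum_{t\le T}p_{t,a}(O_{t,a}-u)_+\lesssim\Lambda(u)$;

*(iii)* $\mathbb E(|\bar X_N-\mu|-\theta)_+^2\le(4\mu/N)e^{-N\theta^2/4}$.

**Proof.** By convexity, $\exp\{\eta N\bar X_N-N\mu(e^\eta-1)\}$ is a supermartingale for every real $\eta$. Take $\eta=\log(v/\mu)$ with $\sqrt v=\sqrt\mu\pm y$, treating $v=0$ by a limit. Since $v\log(v/\mu)-v+\mu\ge(\sqrt v-\sqrt\mu)^2$, the maximal inequality for nonnegative supermartingales gives, for either sign and all $m,y>0$,
$$\mathbb P\big(\exists N\ge m:\ \pm(\sqrt{\bar X_N}-\sqrt\mu)\ge y\big)\le e^{-my^2}.\tag{8}$$

(i) We have $W_{t,a}\le1$ and $W_{t,a}\le\sup_{N\ge1}(\sqrt\mu-\sqrt{\bar X_N}-b(N,\tau_t))_+$. By (8), the supremum over $N\ge\tau_t$ has second moment at most $1/\tau_t$.

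For $j\ge0$, let $m_j=2^{-j-1}\tau_t$. On $m_j\le N<2m_j$, we have $m_jb(N,\tau_t)^2\ge j\log4$. The supremum over this block exceeds $y$ with probability at most $4^{-j}e^{-m_jy^2}$. Its second moment is therefore at most $2^{1-j}/\tau_t$. Sum over $j$.

(ii) When the count is $N\ge1$, $O_{t,a}$ is at most $O^{(N)}=(\sqrt{\bar X_N}-\sqrt\mu+b(N,\tau_T))_+$. Put $O^{(0)}=1$. Considering $N<y^{-2}$ and $N\ge y^{-2}$ separately shows that $b(N,\tau_T)>y$ forces $N\le4y^{-2}\log(e+\tau_Ty^2)$. Together with (8), this gives
$$\sum_{N\ge0}\mathbb P(O^{(N)}>2y)\le6y^{-2}\log(e+\tau_Ty^2).$$
Integrate over $y\ge u/2$ and apply the counting facts.

(iii) The claim is trivial for $\theta>1$. For $N\theta^2\le4$, it follows from $\mathbb E(\bar X_N-\mu)^2\le\mu/N$. Otherwise put $\eta=\theta/2$, $Z=\eta N|\bar X_N-\mu|$, and $y=N\theta^2/2>2$. The supermartingale and $e^{\pm\eta}-1\mp\eta\le\eta^2$ give
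$$\mathbb E[\cosh Z-1]\le e^{\mu N\eta^2}-1\le\mu e^{N\eta^2}.$$
For $Z\ge y$, we have $(Z-y)^2\le e^{Z-y}\le4e^{-y}(\cosh Z-1)$. Hence $\mathbb E(Z-y)_+^2\le4\mu e^{-N\theta^2/4}$. Divide by $\eta^2N^2\ge N$. ∎

For any $\theta\ge0$, arm $a$'s term in $D_t$ is at most
$$3\theta|d_a|+\frac{9z_a^*}{2\mu_a}(|\hat\mu_a-\mu_a|-\theta)_+^2.$$
Every arm appearing in $D_t$ is activated. For deterministic thresholds $\theta_N\ge0$, Lemma 1(iii) therefore gives
$$\mathbb E\sum_tD_t\lesssim\mathbb E\sum_{t,a}A_{t,a}\theta_{N_{t,a}}|d_{t,a}|+\sum_az_a^*\Big[(1-\theta_0)_++\sum_{N=1}^T\frac{e^{-N\theta_N^2/4}}N\Big].\tag{9}$$
Zero thresholds yield
$$\mathbb E\sum_tD_t\lesssim\log(eT)\sum_az_a^*.\tag{10}$$

## Appendix C. Upper Bounds

### C.1. Proof of Theorem 1

Write $Q=|\sum_{a\in\mathcal G}\delta_a|$. On $\mathcal X_B$,
$$Q\le\sum_{a\notin\mathcal G}|\delta_a|+\sum_a|z_a^2-z_a^{*2}|.$$
By (4), the right side is at most an instance-dependent multiple of $\sqrt{r(x)}$. Thus $\alpha>0$.

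Tied arms have $z_a^*=1$, and redistributing their total allocation within $[0,1]^{\mathcal G}$ preserves optimality. In each period we can therefore choose $x^*$ so that the $\delta_a$ with $a\in\mathcal G$ share a sign. Then $\sum_{\mathcal G}|\delta_a|=Q$, and $z^*$ is unchanged.

Take $\tau_t=t^2$ and sum (6). By Lemma 1(i) and (10), its last two terms contribute $\lesssim L\sum_az_a^*$. The remaining terms are of three kinds.

* An arm with $\delta_a<0$ contributes at most $6W_a$. The expected total is $\lesssim KL\le L\sum_az_a^*$.
* An arm in $\mathcal I$ contributes at most $6p_a(O_a-\Delta_a/6)_+$. Its expected total is $\lesssim L/\Delta_a$ by Lemma 1(ii).
* For any $u>0$, the tied arms with $\delta_a>0$ together contribute at most
$$6\sum_{\mathcal G}p_a(O_a-u)_++6uQ\le6\sum_{\mathcal G}p_a(O_a-u)_++r(x_t)+9u^2/\alpha.$$

Absorb $r(x_t)$ into the left side of (6). The remaining tie cost is $\lesssim GL/u+Tu^2/\alpha$; for $u\ge1$ this uses $O_a\le1$. Choose $u=(\alpha GL/T)^{1/3}$. If $Q$ vanishes identically, tied arms contribute no activation term.

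For the default schedule, only the terms involving $W_a$ need a different bound. An arm with $\mu_a>\lambda^*$ contributes at most $(6W_a-\Delta_a)_+\le9W_a^2/\Delta_a$. In a period with nonpositive tied $\delta_a$, the tied arms contribute at most
$$6Q\max_{\mathcal G}W_a\le r(x_t)+\frac9\alpha\sum_{\mathcal G}W_a^2.$$
Finally, $\sum_t\mathbb EW_{t,a}^2\lesssim L\max\{1,K/B\}$. ∎

### C.2. Proof of Theorem 2

Fix an optimizer with at most one coordinate in $(0,1)$. One exists because two such coordinates have equal means, so mass can be moved between them until one reaches an endpoint. Let
$$\mathcal Z=\{a:p_a^*<1\},\qquad \mathcal N=\{a:\mu_a<2\lambda^*\}.$$
By (7), the term $3F_a-\Delta_a|\delta_a|$ is at most:

* $6\sqrt{\bar\lambda}\,p_aO_a$ if $\delta_a>0$, which requires $a\in\mathcal Z$;
* $6\sqrt{2\bar\lambda}\,p_a^*W_a$ if $\delta_a<0$ and $a\in\mathcal N$;
* $p_a^*(6\sqrt{\mu_a}W_a-\mu_a/2)_+\le18h(x_a^*)W_a^2$ if $\delta_a<0$ and $a\notin\mathcal N$.

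For every schedule and every $u>0$, Lemma 1 now gives
$$
\begin{aligned}
\mathbb E\mathcal R(T)\lesssim{}&\sqrt{\bar\lambda}\Big[uT\min\{B,|\mathcal Z|\}+|\mathcal Z|\Lambda(u)+\sum_{a\in\mathcal N}p_a^*\sum_t\tau_t^{-1/2}\Big]\\
&+\sum_ah(x_a^*)\sum_t\min\{1,\tau_t^{-1}\}+\mathbb E\sum_tD_t.
\end{aligned}\tag{11}
$$

Suppose $B>K$, so $\tau_t=t$. With $u=T^{-1/2}$, the bracket is $\lesssim K\sqrt T$. Cauchy–Schwarz gives
$$\sum_ah(x_a^*)\le\sum_az_a^*\le\sqrt{K(B+K)}.$$
By (10), the second line of (11) is $\lesssim\sqrt{KB}\log(eT)$.

Suppose $B\le K$. Since $r\le B$, we may assume $BT\ge K$. Set $u=\sqrt{K/(BT)}=\tau_T^{-1/2}$. Use $\sum_ap_a^*\le\sum_ah(x_a^*)\le B$ and $\min\{1,\tau_t^{-1}\}\le\tau_t^{-1/2}$. Every term of (11) except the last is then $\lesssim\sqrt{KBT}$.

For the last term, take $\theta_N=u$ in (9). Since $\sum_a|d_a|\le2B$ and $\sum_az_a^*\le2K$,
$$\mathbb E\sum_tD_t\lesssim uBT+K\log(e/u)\le uBT+K/u=2\sqrt{KBT}.\qquad∎$$

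### C.3. Upper Bound in Theorem 4

On $[0,n]$, we have $h(x)\ge x/\sqrt n$ and $x\wedge1\ge x/n$. Every $x\in\mathcal X_B$ therefore satisfies
$$\sum_a(\sqrt n-z_a)\le\sum_a(\sqrt n-h(x_a))\le s\sqrt n,\qquad \sum_a(1-p_a)\le s.\tag{12}$$
It follows that $r(x)\le s\sqrt n$, $\sum_a|d_a|\le2s\sqrt n$, and $|\mathcal Z|\le s+1$. The first of these proves the bound $s\sqrt nT$. Each arm in $\mathcal N$ has $x_a^*\le1$, and the total unfunded capacity is $sn$, so $|\mathcal N|\le s\nu$. Also $\bar\lambda\le\sqrt{2/n}$.

Write $\Psi=\psi(T/\kappa^2)$. In (11), take $u=\sqrt{L'/T}$, where
$$L'=\log(e\tau_T/T)\lesssim\log(e\nu)+\log_+(\kappa^2/T).$$
The bracket is $\lesssim s\sqrt{TL'}\lesssim s\sqrt{T\log(e\nu)}+K\Psi$. The next term is $\lesssim K\sqrt n\Psi$, because
$$\sum_{t\le T}\min\Big\{\frac1t,\frac1{\kappa\sqrt t}\Big\}\lesssim\Psi.\tag{13}$$

In (9), use the nonincreasing thresholds $\theta_N=\sqrt{2\log_+(\kappa^2/N)/N}$, with $\theta_0=\theta_1>1$. Then $e^{-N\theta_N^2/4}=\min\{1,\sqrt N/\kappa\}$, so (13) bounds the second term of (9) by a constant times $K\sqrt n\Psi$. An integral comparison also gives $\sum_{N=0}^T\theta_N\lesssim\kappa\Psi$.

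It remains to bound the first term of (9). In period $t$, arms with $N_{t,a}\ge\lfloor t/2\rfloor$ contribute at most $2s\sqrt n\,\theta_{\lfloor t/2\rfloor}$ in total.

An arm activated with count $N<\lfloor t/2\rfloor$ was inactive in at least $N+1$ of the first $2N+1$ periods. By (12), the expected number of inactive arm-period pairs in those periods is at most $s(2N+1)$. For each $N$, the expected number of such arms is thus at most $2s$. Each contributes at most $\sqrt n\theta_N$, and does so once. The first term of (9) is therefore at most
$$6s\sqrt n\sum_{N=0}^T\theta_N\lesssim K\sqrt n\Psi.\qquad∎$$

## Appendix D. Lower Bounds

### D.1. Testing Tools

All lower-bound instances have independent Bernoulli feedback. For two such instances, the Kullback–Leibler divergence between the laws of the history is
$$\sum_a\mathbb E[\text{activations of }a]\,\mathrm{kl}(\mu_a,\mu_a').$$
We also use $\mathrm{kl}(w,v)\le\chi^2(w,v):=(w-v)^2/(v(1-v))$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

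Suppose the laws of $\mathscr H_{t-1}$ have divergence at most $1/2$, and nonnegative losses satisfy $g+g'\ge\gamma$ on $\mathcal X$. The total variation distance is then at most $1/2$, so
$$\mathbb Eg(x_t)+\mathbb E'g'(x_t)\ge\gamma/2.\tag{14}$$
Now let instances and losses be indexed by $\omega$ in an interval of length at least $2\epsilon$. If (14) holds for all pairs $(\omega,\omega+\epsilon)$, integrating it shows that a uniformly drawn $\omega$ gives
$$\mathbb Eg_\omega(x_t)\ge\gamma/8.\tag{15}$$

**Fixing the price.** At price $\lambda$, the mean $\lambda$ supports any allocation in $[0,1]$, and the mean $2\lambda\sqrt x$ supports an allocation $x\ge1$. We call these *supporting means*.

Let $1\le n\le\min_an_a$, $s=K-B/n$, and $\lambda\le1/(2\sqrt n)$. Suppose some *test arms* have allocations $x_a^*\le n$ that satisfy the layer conditions at $\lambda$, with
$$\sum_{\rm test}x_a^*\le B,\qquad \sum_{\rm test}(n-x_a^*)\le sn.\tag{16}$$
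The other arms can then absorb the remaining budget with allocations at most $n$. Giving them supporting means produces a valid instance with price $\lambda$. In each family below the test total is constant, so these other means are constant too.

**Lemma 2 (Marked groups).** *Suppose the test arms form $M$ groups of size $k\ge2$ and satisfy (16). In each group, one marked arm has mean $w$ and the others have mean $v$. Let $\ell_w,\ell_v$ be the corresponding arm losses at price $\lambda$. If $\ell_v+\ell_w\ge\gamma$ pointwise and $T\chi^2(w,v)\le\frac12\log k$, then $\mathfrak R_T^*\gtrsim M\gamma T$.*

**Proof.** Draw the marks independently and uniformly. Fix a period and a group, and condition on the other marks. Generate all $T$ potential observations of each arm in advance. Let $\mathbb P_i$ be the law with mark $i$, and $\mathbb P_0$ the law with no mark in this group.

Let $E_i$ be the event that $i$ is the only arm of the group with $\ell_w(x_{t,i})<\gamma/2$. These events are disjoint. Under mark $i$, a group loss below $\gamma/2$ implies $E_i$. Two applications of Cauchy–Schwarz give
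$$\frac1k\sum_i\mathbb P_i(E_i)\le\frac1k\sum_i\sqrt{(1+\chi^2(w,v))^T\,\mathbb P_0(E_i)}\le k^{-1/4}\le2^{-1/4}.$$
The expected group loss is therefore $\gtrsim\gamma$. Sum over groups and periods using Proposition 2. ∎

### D.2. Activation and Scaling Families

**Activation groups.** Take
$$\lambda=\frac1{4\sqrt n},\qquad v=\lambda(1+\epsilon),\qquad w=\lambda(1-\epsilon),\qquad \epsilon=\min\Big\{1,\sqrt{\frac{\log k}{16\lambda T}}\Big\}.$$
The optimal allocations are $1$ for mean $v$ and $0$ for mean $w$. By (4), $\ell_v+\ell_w\ge\lambda\epsilon$. Also $\chi^2(w,v)\le8\lambda\epsilon^2$. Lemma 2 gives
$$\mathfrak R_T^*\gtrsim M\min\{T/\sqrt n,\ n^{-1/4}\sqrt{T\log k}\},\tag{17}$$
provided $Mk\le K$, $M(k-1)\le B$, and $M(k(n-1)+1)\le sn$.

**Scaling pairs.** Suppose $K\ge4$, $n\ge2$, and $\kappa=K/s\ge2$. Take $\lambda=1/(4\sqrt n)$ and form $\lfloor K/4\rfloor$ pairs. For each pair, draw $\omega$ independently and uniformly from $[0,1/\kappa]$. Assign its arms the allocations
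$$n(1-\omega),\qquad n(1-1/\kappa+\omega),$$
with means $2\lambda\sqrt{x_a^*}\in[8^{-1/2},1/2]$. The test total is at most $Kn/2\le B$, and each pair leaves $n/\kappa$ unfunded. Thus (16) holds.

Fix a pair and condition on the others. In period $t$, shift its $\omega$ by $\epsilon=\frac12\min\{\kappa^{-1},t^{-1/2}\}$. Each of its two means moves by at most $\epsilon/\sqrt8$, so the history divergence is at most $2t\epsilon^2\le1/2$. The first arm's optimal depth moves by at least $\sqrt n\epsilon/2$. By (4), its losses in the two instances sum to at least $\lambda n\epsilon^2/8$. Summing (15) over pairs and periods gives
$$\mathfrak R_T^*\gtrsim K\sqrt n\sum_{t\le T}\min\{\kappa^{-2},t^{-1}\}\ge K\sqrt n\log(1+T/\kappa^2).\tag{18}$$

### D.3. Proof of Theorem 3

**Budgets $B\ge K/4$.** Take $n=\max\{1,2B/K\}$, so $s\ge K/2$. The conditions of (17) hold with $k=2$ and $M=\lfloor K/4\rfloor$. If $B\le K$, then $n\le2$ and (17) gives order $K\sqrt T$, as required.

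If $B>K$, then $\kappa=2$ and (18) gives order $\sqrt{KB}\log(eT)$. For $T\ge\sqrt n$, (17) supplies the other term of (1). For $T<\sqrt n$, that term is $\lesssim K$ and is already covered.

**Budgets $B<K/4$.** Mark each arm independently with probability $q=(B\vee1)/K\le1/4$. Give marked arms mean $1/2+\epsilon$ and the others mean $1/2$, where $\epsilon=\frac18\min\{1,\sqrt{K/(BT)}\}$. Let $Z$ count the marks.

We have $J^*\ge B/2+\epsilon(B\wedge Z)$ and $(1/2+\epsilon)h(x_a)\le x_a/2+\epsilon p_a$. Hence
$$r(x)\ge\epsilon\Big((B\wedge Z)-\sum_{a\text{ marked}}p_a\Big).$$
Moreover, $B\wedge Z\ge B[1-(1-1/(B\vee1))^Z]$, with $0^0=1$. Taking expectations gives $\mathbb E(B\wedge Z)\ge(1-1/e)B$.

Let $Q_a$ be the expectation of $\sum_tp_{t,a}$ given that $a$ is unmarked. Then $\sum_aQ_a\le4BT/3$. Since $\mathrm{kl}(1/2,1/2+\epsilon)\le4\epsilon^2$ and $p_{t,a}\le B\wedge1$, Pinsker's inequality and (2) give
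$$\mathbb E\Big[\sum_tp_{t,a}\,\Big|\,a\text{ marked}\Big]\le Q_a+(B\wedge1)T\epsilon\sqrt{2Q_a}.$$
Multiply by $q$, sum over $a$, and use $q(B\wedge1)=B/K$ and Cauchy–Schwarz:
$$\mathbb E\sum_t\sum_{a\text{ marked}}p_{t,a}\le BT\Big(\frac13+2\epsilon\sqrt{BT/K}\Big)\le\frac7{12}BT.$$
Because $7/12<1-1/e$, expected regret is $\gtrsim\epsilon BT\asymp\rho(K,B,T)$. ∎

### D.4. Lower Bound in Theorem 4

Write
$$\mathsf C=s\sqrt nT,\qquad \mathsf A=sn^{-1/4}\sqrt{T\log(e\nu)},\qquad \mathsf S=K\sqrt n\,\psi(T/\kappa^2).$$
It suffices to prove lower bounds of orders $\mathsf C\wedge\mathsf S$ and $\mathsf C\wedge\mathsf A$.

Take $M=\lfloor s/2\rfloor$ and $k=\max\{2,\lfloor\nu\rfloor\}$. Then $Mk\le K/2\le B$ and $k(n-1)+1\le2n$. Thus (17) gives
$$\mathfrak R_T^*\gtrsim\min\{sT/\sqrt n,\ \mathsf A\}.\tag{19}$$

**The scaling term for $T\ge\kappa^2$.** If $n\ge2$, use (18). If $n<2$, then (19) is $\gtrsim s\sqrt T=K\sqrt{T/\kappa^2}\gtrsim\mathsf S$.

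**The scaling term for $T<\kappa^2$.** Put $L=\log(e\kappa^2/T)$ and $\epsilon=\frac1{16}\min\{1,\sqrt{L/T}\}$, so that $\mathsf C\wedge\mathsf S=16s\sqrt nT\epsilon$. If $n<2$ and $\nu\ge\sqrt\kappa$, then $\log(e\nu)\ge L/4$ and (19) suffices. Exclude this case and set $\beta=\min\{\epsilon,1-n^{-1/2}\}$.

If $\beta=\epsilon$, then $\kappa\beta\ge\kappa/(16\sqrt T)$. Otherwise $n<2$, so $\nu=n/(n-1)<\sqrt\kappa$ and $\kappa\beta\ge\kappa/(2\nu)\ge\sqrt\kappa/2$. In both cases,
$$\kappa\beta\ge e^{(L-1)/4}/16.$$
Choose $k=\max\{2,\lceil\kappa\beta\rceil\}$ and $M=\lfloor K/(2k)\rfloor$. We have $\log k\ge L/64$, using $k\ge2$ for $L\le44$ and the last display for $L>44$. Also $k\le K/2$ and $k\le32\kappa\beta$, so
$$\frac s{128\beta}\le M\le\frac s{2\beta}.$$

Take $\lambda=1/(8\sqrt n)$, $v=(1+\epsilon)/4$, and $w=(1-\epsilon)/4$. The optimal allocations are $n$ and $n(1-\beta)^2$. The test total is at most $Kn/2\le B$, and the test arms leave at most $2M\beta n\le sn$ unfunded. Thus (16) holds.

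The function $h(x)/4-\lambda x$ is nondecreasing on $[0,n]$, so $\ell_v+\ell_w$ is smallest at $n$. Its value there is
$$\ell_w(n)=\sqrt n\,\beta(2\epsilon-\beta)/8\ge\sqrt n\,\beta\epsilon/8.$$
Finally, $T\chi^2(w,v)\le2T\epsilon^2\le L/128\le\frac12\log k$. Lemma 2 gives $\mathfrak R_T^*\gtrsim s\sqrt nT\epsilon$.

**The activation term.** If $n<2$, then (19) has order $\mathsf C\wedge\mathsf A$. If $n\ge2$, then $\nu\le2$, and (19) has order $\mathsf A$ for $T\ge\sqrt n$. In the remaining case, $\mathsf A\lesssim s\le\mathsf C\wedge\mathsf S$. ∎

## Appendix E. Proof of Theorem 5

In this appendix, the positive constants $c,C$ may depend on $K,B,\boldsymbol n$. In the upper bounds they do not depend on the instance.

### E.1. Upper Bounds

Theorem 2 covers the first case. Suppose $S\le n_1+n_2-2$. Then no point of $\mathcal X_B$ has two coordinates below one.

Move along the segment from $x^*$ to any $x\in\mathcal X_B$. Each $p_a$ and each $z_a^2$ is monotone, at almost every point at most one $p_a$ is changing, and $\sum_a(p_a+z_a^2)$ is constant. Integrating absolute derivatives gives
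$$\sum_a|\delta_a|\le\sum_a|z_a^2-z_a^{*2}|\le C\sum_a|d_a|.$$
Since $\mu_a\le\lambda^*+\Delta_a$ and $|\delta_a|\le1$, Proposition 2 yields
$$\sum_a\mu_a\delta_a^2\le Cr(x).\tag{20}$$

For $u>0$, we have $(U_a-\mu_a)_+\le2\sqrt{\mu_a}\,u+u^2+2(O_a-u)_+$. Consequently,
$$F_a\le2\sqrt{\mu_a}|\delta_a|(u+W_a)+u^2+2p_a(O_a-u)_+.$$
Insert this into (6), and use (20) and Young's inequality to absorb the products:
$$r(x_t)\le C\sum_a\big[u^2+W_a^2+p_a(O_a-u)_+\big]+D_t.$$
With $\tau_t=t^{2/3}$ and $u=T^{-1/3}$, Lemma 1 and (10) give $\mathbb E\mathcal R(T)\le CT^{1/3}$.

Suppose also that $S<n_1$. Then $p_{t,a}\ge p_0:=\min\{1,n_1-S\}>0$. With $\tau_t=1$, every previously observed arm has $U_a=\hat\mu_a$. Put $\xi_{t,a}=(\hat\mu_{t,a}-\mu_a)^2/\mu_a$ for those arms and $\xi_{t,a}=1$ for the others.

We have $W_a^2\le\xi_a$. Also $F_a\le\sqrt{\mu_a\xi_a}\,|\delta_a|$ for observed arms, and $F_a\le1$ for the others. By (6) and (20), $r(x_t)\le C\sum_a\xi_{t,a}+D_t$. Lemma 1(iii) gives
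$$\mathbb E\sum_t\xi_{t,a}\le p_0^{-1}\,\mathbb E\sum_tA_{t,a}\xi_{t,a}\le C\log(eT),$$
and (10) completes the logarithmic bound.

### E.2. Lower Bounds

Reward is linear in the means. For two mean vectors $\mu^\pm$ with midpoint $\mu$, every $x\in\mathcal X$ therefore satisfies
$$r_{\mu^+}(x)+r_{\mu^-}(x)\ge J^*(\mu^+)+J^*(\mu^-)-2J^*(\mu).\tag{21}$$

**The square-root case.** The condition $S>n_1+n_2-2$ provides $x^*\in\mathcal X_B$ with $x_1^*,x_2^*\in(0,1)$. Give it supporting means at a small positive price. Moving a small fixed amount $\eta$ in either direction between arms 1 and 2 preserves optimality. Perturbing $\mu_1$ by $\pm\epsilon$ thus makes (21) at least $2\eta\epsilon$. Take $\epsilon=c/\sqrt T$ and sum (14) over periods.

**The cube-root case.** Let $x^*=(0,n_1+n_2-S,n_3,\dots,n_K)$, so that $2\le x_2^*\le n_2$. Instance $0$ has supporting means at a small price $\lambda>0$; in particular, $\mu_1=\lambda$. Since $h(x_1)=\delta_1+d_1$, (4) and (20) give
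$$r_0(x)\ge c\,h(x_1)^2$$
on $\mathcal X_B$. Increasing coordinates until the budget is spent extends this inequality to $\mathcal X$.

For large $T$, instance $1$ raises $\mu_1$ by $\epsilon=T^{-1/3}$. Moving $y\le1$ from arm 2 to arm 1 loses $\lambda(\sqrt{x_2^*}-\sqrt{x_2^*-y})^2\le y^2$ in instance $0$. Taking $y=\epsilon/2$ shows that the optimal value rises by at least $\epsilon^2/4$. Hence
$$r_1(x)\ge\epsilon^2/4-\epsilon h(x_1).$$

Let $H=\sum_th(x_{t,1})$, and suppose $\mathbb E_0\mathcal R(T)\le\eta^2T^{1/3}$. Cauchy–Schwarz gives $\mathbb E_0H\le C\eta T^{2/3}$. By (2), the history divergence is at most $C\epsilon^2\mathbb E_0H\le C\eta$. For a sufficiently small constant $\eta$, the Markov and Pinsker inequalities give
$$\mathbb P_1(H\le T^{2/3}/8)\ge1/2.$$
On this event, regret in instance $1$ is at least $T^{1/3}/8$. One of the two instances therefore has expected regret at least $cT^{1/3}$.

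**The logarithmic case.** Here $n_2>1$. Consider
$$x(y)=(n_1-S+y,\ n_2-y,\ n_3,\dots,n_K)$$
on a nondegenerate closed subinterval of $(0,S)$ where $x_2(y)>1$ and $x_1(y)\ne1$. Fix $\mu_a=1/2$ for $a\ge3$ and a small $\mu_1>0$. Define
$$\lambda(y)=\mu_1h'(x_1(y)),\qquad \mu_2(y)=2\lambda(y)\sqrt{n_2-y}.$$
For small enough $\mu_1$, all means lie in $(0,1)$ and $\lambda(y)$ supports $x(y)$.

The function $\mu_2(y)$ is smooth with a strictly negative derivative. As a function of $\mu_2$, the value $J^*$ has derivative $\sqrt{n_2-y}$, so its second derivative is bounded below by a positive constant. By (21), the losses for two values of $\mu_2$ at distance $\epsilon$ sum to at least $c\epsilon^2$.

Draw $\mu_2$ uniformly from its range. In period $t$, apply (15) with $\epsilon$ equal to a small constant times $t^{-1/2}$. The expected loss is at least $c/t$, and summing gives $c\log T$. ∎
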